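\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{The flattest sigmoid network fitting $k$ points can have exponentially many distinct neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near zero training error, stochastic gradient descent with label noise decreases an implicit regularizer, the trace of the Hessian of the loss. Blanc, Gupta, Valiant and Valiant proved that on one training point this collapses a two-layer tanh or logistic network to a constant number of distinct units, and they conjectured a bound of $O(k)$ for $k$ points. We show that this fails exponentially, even at the global minimum of the regularizer. We construct $k$ points that a single tanh unit fits exactly, but whose flattest interpolant, at every sufficiently large width, is unique and has $2^{k-3}$ distinct nonzero units. The flattest interpolant can also be made to compute any Boolean function of $k-3$ bits. In fixed dimension $2D+1$ we obtain a lower bound of $\Omega(k^D)$. For linearly independent inputs, we prove that the largest number of distinct units at a non-repellent point, over all widths, lies between $2^{k-2}$ and $4\cdot 3^k+1$.
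\end{abstract}

\section{Introduction}

A central hope in the theory of deep learning is that training selects simple models from among the many that fit the data. For stochastic gradient descent (SGD) with label noise, Blanc, Gupta, Valiant and Valiant~\cite{bgvv} identified the quantity that does the selecting. Once a model $f_\theta$ fits the data $(x_1,y_1),\ldots,(x_k,y_k)$, its parameters drift so as to decrease
\begin{equation}\label{eq:reg}
R(\theta)=\sum_{j=1}^k\|\nabla_\theta f_\theta(x_j)\|_2^2,
\end{equation}
which at zero error is proportional to the trace of the Hessian of the squared loss. How simple must a minimizer of $R$ be? Does a wide network trained on $k$ points act like one of width about $k$? If complicated networks can be stable, are they only traps that a better optimizer would avoid?

We study these questions for two-layer networks $f_\theta(x)=\sum_{i=1}^m c_i\sigma(w_i\cdot x)$, where $\sigma$ is tanh or the logistic function and both layers are trained. We assume that the inputs span $\R^d$. Two units $(c,w)$ belong to the same \emph{class} if they are equal or, for tanh, negatives of each other. Theorem~3 of~\cite{bgvv} shows that for $k=1$ the regularizer leaves at most three classes, whatever the width. Section~1.2 of that paper conjectures that for $k$ points there are $O(k)$ classes at every \emph{non-repellent} point, meaning a zero-error point that the dynamics do not push away from.

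The conjecture looks safest for \emph{flattest interpolants}, the global minimizers of $R$ subject to zero error. These minimize a sum over units under $k$ constraints, and in convex problems of that form Carath\'eodory's theorem gives a solution with $k$ units. Our main result is that the conjecture fails even there.

\begin{theorem}[informal]\label{thm:main}
For every $k\ge3$ there is a dataset of $k$ points, fit exactly by a single tanh unit, such that at every width $m\ge 2^{k-3}$ the flattest tanh interpolant is unique up to symmetry, is non-repellent, and has $2^{k-3}$ nonzero classes. For logistic networks, $2k$ points force the same number of classes.
\end{theorem}

Roughly speaking, Carath\'eodory's argument needs fractional copies of a unit, and a sigmoid network cannot supply them at proportional cost. We arrange for exponentially many kinds of unit to be almost equally efficient, and then choose labels that only one whole-number combination of them can produce efficiently.

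\subsection{Implications and Interpretations}

\paragraph{Function space: Flattest interpolants of arbitrary complexity.}
The many classes are not an artifact of the parameterization. The formal version of Theorem~\ref{thm:main} lets us prescribe the signs of the weights, with the following consequence, proved in Appendix~\ref{ap:main}.

\begin{corollary}\label{cor:bool}
For $k\ge4$ there is an affine map $p\mapsto x_p$ from $\{\pm1\}^{k-3}$ to $\R^{k-1}$ with the following property. For every nonempty $T\subseteq\{\pm1\}^{k-3}$ there are a threshold $t$ and a dataset of $k$ points, fit exactly by one tanh unit, whose flattest tanh interpolant $f$ of any width $m\ge|T|$ satisfies $f(x_p)>t$ if and only if $p\in T$.
\end{corollary}

By counting, most sets $T$ have no Boolean circuit of size $2^{o(k)}$. Minimizing $R$ can therefore reject a one-unit explanation of the data in favor of a function whose predictions are exponentially hard to compute.

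\paragraph{Fixed input dimension: Superlinearly many classes.}
In Theorem~\ref{thm:main} the dimension grows with $k$. A second construction, given in Appendix~\ref{ap:fixed}, yields $\Omega(k^2)$ classes already in $\R^5$.

\begin{theorem}\label{thm:fixed}
For all integers $D\ge1$ and $q\ge2$ there is a dataset of $k=3qD+56D+4$ points in $\R^{2D+1}$ such that, at every width $m\ge(2q)^D$, flattest tanh interpolants exist and all of them have at least $(2q)^D$ classes.
\end{theorem}

\paragraph{Independent inputs: The correct extension from one point to $k$.}
The one-point theorem of~\cite{bgvv} does extend to a bound that is independent of the width, but the bound has to be exponential.

\begin{theorem}\label{thm:indep}
Consider $k\ge2$ linearly independent inputs.
\begin{enumerate}
\item For either activation and any width, every non-repellent point has at most $4\cdot3^k+1$ classes.
\item For either activation, there is a nonempty open set of such datasets on which $R$ has a nondegenerate local minimizer with $2^{k-2}$ classes.
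\item For tanh and any width, every flattest interpolant has at most $k+\frac32k^2$ nonzero units.
\end{enumerate}
\end{theorem}

The inputs of Theorem~\ref{thm:main} satisfy exactly one linear relation. By part~3, this one relation makes the difference between a quadratic and an exponential number of classes in the flattest tanh network. For dependent inputs we have the following bound. It shows that, among nondegenerate minimizers with $d=k-1$, the exponent in Theorem~\ref{thm:main} is optimal up to a constant factor.

\begin{theorem}\label{thm:upper}
For either activation, any width, and any $k$ inputs spanning $\R^d$, a nondegenerate local minimizer has at most $2^{O(k+(k-d)^2)}$ classes.
\end{theorem}

Nondegeneracy is defined in Section~\ref{sec:formal}, and both theorems are proved in Appendix~\ref{ap:indep}.

\subsection{Future Directions}

Our results are worst-case statements about where the dynamics can rest. We do not show that SGD reaches these networks from a random initialization. The labels in Theorem~\ref{thm:main} grow in proportion to the number of units, and they come from a very small open set. The advantage of the flattest network over simpler ones is also necessarily small, since $O(k/\delta)$ classes always suffice to come within a factor $1+\delta$ of it (Section~\ref{sec:prelims}). It would be interesting to know whether a linear bound holds for random data.

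Several extremal questions remain. We do not know the base of the exponential in Theorem~\ref{thm:indep}, or whether flattest interpolants have $O(k)$ classes in dimension at most four. Both of our constructions of flattest networks use a pair of parallel inputs, and a polynomial bound may hold for inputs in general position.

\subsection{Related Work}

Damian, Ma and Lee~\cite{dml} and Li, Wang and Arora~\cite{lwa} extended the local analysis of~\cite{bgvv}. In particular, as the learning rate tends to zero, SGD with label noise follows the gradient flow of $R$ on the zero-error manifold~\cite{lwa}. Nondegenerate local minimizers are attractors of this flow.

The closest work on the conjecture is by Gatmiry, Li, Reddi and Jegelka~\cite{glrj}. For independent inputs, output weights frozen at $1$, and activations with $\sigma',\sigma'''>0$, they prove that all units collapse to a single class. Their assumptions exclude sigmoids, and Theorem~\ref{thm:indep} shows that the conclusion does not carry over to the model of~\cite{bgvv}. Wen, Li and Ma~\cite{wlm} showed that some flattest ReLU networks memorize the training set. Those networks need only about one unit per example, and they coexist with equally flat networks that generalize. In Theorem~\ref{thm:main} the complicated network is exponentially larger than the training set and is the only minimizer.

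For other regularizers there are many upper bounds. Representer theorems give optimal solutions with $O(k)$ units for convex penalties~\cite{bach,pn}, and with $O(k^2)$ units per layer for weight decay in deep homogeneous networks~\cite{jghg}. Liang, Jacobs and Mont\'ufar~\cite{ljm} bound the effective width of mean-field ReLU networks, trained by noisy SGD with weight decay, by twice the number of linear dichotomies of the inputs. A width-independent bound on the number of distinct units under weight decay also appears in~\cite{wd}. We know of no earlier superlinear lower bound for global minimizers of $R$.

Several of our tools are borrowed. Describing a unit by its output follows the one-point proof in~\cite{bgvv}. Dual certificates, and the use of nonnegative polynomials to identify a positive measure from its moments, are standard in sparse recovery~\cite{dcg}. Carath\'eodory bounds for integer combinations are known to depend on the bit size of the generators~\cite{es}, and encoding a multiset in a single real sum is a familiar device~\cite{sets}. Theorem~\ref{thm:upper} is an application of Khovanskii's theorem~\cite{kh}.

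\section{Formal statement of the general construction}\label{sec:formal}

For a unit $u=(c,w)$, define its \emph{cost} and its \emph{output vector} by
\[
r(u)=\sum_{j}\Big[\sigma(w\cdot x_j)^2+c^2\|x_j\|^2\sigma'(w\cdot x_j)^2\Big],\qquad o(u)=\big(c\,\sigma(w\cdot x_j)\big)_{j}\in\R^k .
\]
Then $R(\theta)=\sum_i r(u_i)$, and $\theta$ is an \emph{interpolant} if $\sum_i o(u_i)=y$. For $\lambda\in\R^k$ let $L_\lambda(u)=r(u)-2\lambda\cdot o(u)$.

\begin{definition}
An interpolant is \emph{stationary} if, for some $\lambda\in\R^k$, each of its units is a critical point of $L_\lambda$.
\end{definition}

Equivalently, $\nabla R$ is orthogonal to the common kernel of the gradients $\nabla_\theta f_\theta(x_j)$. By Theorem~1 of~\cite{bgvv}, this is exactly the condition for an interpolant to be non-repellent. Our proofs use no other fact about the dynamics.

\begin{definition}
A stationary interpolant is a \emph{nondegenerate local minimizer} if, for some such $\lambda$, the Hessian of $\sum_iL_\lambda(u_i)$ is positive definite on that common kernel.
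\end{definition}

This is the usual second-order sufficient condition for a strict local minimum of $R$ among interpolants.

\paragraph{Theorem~\ref{thm:main}.}
\emph{There is an absolute constant $C$, and for each $n\ge1$ there are $c_*,z_*,\beta_*>0$, with the following property. Let $P\in\{\pm1\}^{M\times n}$ have rows $P_1,\ldots,P_M$ and last column all ones, and let $\eps>0$. Then there are $k=n+2$ inputs spanning $\R^{n+1}$, with norms in $[1,C]$, and a nonempty open set of label vectors, for each of which the following hold for tanh networks.}
\begin{enumerate}
\item \emph{A single unit fits the data exactly.}
\item \emph{At every width $m\ge M$, a flattest interpolant exists, is unique up to permuting and negating units, and is a nondegenerate local minimizer. Its $i$th unit is within $\eps$ of $\big(c_*,(z_*,\beta_*P_i)\big)$ for $i\le M$, and its other units are zero.}
\end{enumerate}
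\emph{For logistic networks, item 2 holds for a dataset of $2k$ points, with uniqueness up to permutation.}
\medskip

The informal statement follows by letting $P$ list all $2^{n-1}$ possible rows and taking $\eps$ small.

\section{Intuition of the construction, via an integer programming view}

\subsection{Preliminaries and Notation}\label{sec:prelims}

For tanh, an input $x$ on which a unit has activation $h$ contributes $\varphi(c^2\|x\|^2,h)$ to the unit's cost, where
\begin{equation}\label{eq:phi}
\varphi(v,h)=h^2+v(1-h^2)^2=1-\frac1{4v}+v\Big(h^2-1+\frac1{2v}\Big)^2,
\end{equation}
the second form being valid for $v>0$. For $v>\frac12$ this is a double well in $h$. For $v\le\frac12$ we have $\varphi=v+(1-2v)h^2+vh^4\ge v$. Since $\varphi$ increases with $v$, it follows that $\varphi(v,h)\ge\min(v,\frac12)$ always.

It is useful to see what the routine Carath\'eodory argument does give. Take an interpolant $\theta$ and keep its units of cost above $\delta R(\theta)/k$, of which there are at most $k/\delta$. For the others, minimize $\sum n_ir(u_i)$ over real $n_i\ge0$ subject to $\sum n_io(u_i)=\sum o(u_i)$. Some optimum has at most $k$ nonzero $n_i$. Realize each of them by $\lceil n_i\rceil$ copies of $(c_in_i/\lceil n_i\rceil,w_i)$. The resulting interpolant, possibly of a different width, has at most $k+k/\delta$ classes and regularizer at most $(1+\delta)R(\theta)$. Only the rounding prevents an exact bound.

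\subsection{Reducing logistic networks to tanh networks}\label{sec:logistic}

The logistic function satisfies $\sigma(\pm2z)=(1\pm\tanh z)/2$ and $\sigma'(\pm2z)=(1-\tanh^2z)/4$. Given a tanh dataset and a number $\Gamma$, form the $2k$ points $(\pm2x_j,(\Gamma\pm y_j)/2)$. A parameter vector is a logistic interpolant of the new data if and only if it is a tanh interpolant of the old data and $\sum_ic_i=\Gamma$. Moreover, the logistic cost of a unit is $k/2$ plus half its tanh cost.

Now let $\theta$ be a flattest tanh interpolant, with signs chosen so that all $c_i\ge0$, and set $\Gamma=\sum_ic_i$. The flattest logistic interpolants of the same width are then exactly the flattest tanh interpolants with $\sum_i c_i=\Gamma$. If $\theta$ is unique up to permutations and signs, the logistic one is unique up to permutations. With multipliers $\pm\lambda_j/2$, the logistic Lagrangian of a unit is $(k+L_\lambda)/2$, so nondegeneracy transfers too. It therefore suffices to prove Theorem~\ref{thm:main} for tanh.

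\subsection{Intuition behind the doubling of classes}

A saturated unit costs about $k$ however large its output is, and such units would undercut any large network. We neutralize them with two parallel inputs $e_0,2e_0$ that carry different labels, since a saturated unit cannot tell these inputs apart. The difference between the two labels is produced most cheaply by about $M$ units of one particular size.

Each of the other $n$ inputs lies on its own axis. By Equation~\ref{eq:phi}, a unit prefers an activation near $+1$ or $-1$ there, and is indifferent between the two. This gives $2^n$ equally efficient kinds of unit, and the optimizer must decide how many of each to use.

We impose the remaining labels one at a time. Suppose the first $j$ of them have split the units into $2^j$ groups with slightly different output weights. We adjust the length of the next input so that the groups' preferred output magnitudes on it are linearly independent over $\mathbb{Q}$. One real label then dictates how many units of \emph{each} group take each sign. A tiny change to this label pulls the two parts of every group toward different output weights, so there are now $2^{j+1}$ groups. Appendix~\ref{ap:main} gives the proof.

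\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

Let $e_0,\ldots,e_n$ be the standard basis of $\R^{n+1}$. We index the inputs by $-1,0,1,\ldots,n$ and set
\[
x_{-1}=e_0,\qquad x_0=2e_0,\qquad x_j=\sqrt{s_j}\,e_j\quad(1\le j\le n),
\]
where each $s_j$ will be close to an absolute constant $S$. We describe a unit by $c$, by $z=w\cdot e_0$, and by the activations $h_j=\tanh(w\cdot x_j)\in(-1,1)$ for $j\ge1$. Let
\[
a(z)=\tanh^2z+\tanh^22z,\quad b(z)=\sech^4z+4\sech^42z,\quad \ell(z)=\tanh2z-\tanh z .
\]
The unit has output $o=(c\tanh z,c\tanh2z,ch_1,\ldots,ch_n)$ and cost
\[
r_s=a+c^2b+\sum_{j=1}^n\varphi(s_jc^2,h_j).
\]

The first lemma identifies the units with the least cost per amount contributed to $y_0-y_{-1}$. Put $\tau=n/(4S)$. On $\Omega=\{c\ge96^{-1/2},\,z>0\}$ define
\[
Q(c,z)=\frac{a+n+c^2b-\tau/c^2}{c\,\ell},\qquad\text{and let}\qquad \bar Q=\inf_\Omega\frac{a+n+c^2b}{c\,\ell}.
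\]

\begin{lemma}\label{lem:Q}
There is an absolute constant $S\ge96$ such that the following hold for all $n\ge1$. The infimum $\bar Q$ is attained, $\bar Q\le2\sqrt{12n}$, and $\{Q\le\bar Q\}$ is a compact subset of $\Omega$. The function $Q$ has a unique minimizer $(c_*,z_*)$, to which every minimizing sequence converges. At this point $c_*^2\ge1/20$ and the Hessian of $Q$ is positive definite.
\end{lemma}

\begin{proof}
Let $t=\sech2z\in(0,1)$. Then $\tanh^2z=\frac{1-t}{1+t}$, $\tanh^22z=1-t^2$, $\ell=t\tanh z$, and $b=\frac{4t^2}{(1+t)^2}+4t^4\le5$. With $K=n+a$, we get
\[
W(t):=\frac{Kb}{\ell^2}=4n\,\frac{1+t^2(1+t)^2}{1-t^2}+4\Big(1+\frac1{(1+t)^2}+t^2+t^2(1+t)^2\Big).
\]
The fraction multiplying $4n$ is $1+2t^2+\cdots$, with nonnegative Taylor coefficients, and the remaining terms are convex. Hence on $[0,1)$,
\[
W''\ge16n,\qquad W\ge\frac{4n}{1-t^2},\qquad W(0)=4n+8\le12n,\qquad W'(0)=-8 .
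\]

Change variables to $t$ and $\omega=c\sqrt{b/K}$. The domain becomes $\omega\ge\sqrt{b/(96K)}$, a threshold below $\frac14$. The function defining $\bar Q$ becomes $\sqrt W(\omega+1/\omega)$. So $\bar Q$ is attained, and $\bar Q=2\sqrt{\min W}<2\sqrt{W(0)}$. Likewise,
\[
Q=\sqrt{W(t)}\,F(\omega,\delta(t)),\qquad F(\omega,\delta)=\omega+\frac1\omega-\frac\delta{\omega^3},\qquad\delta(t)=\frac{\tau b}{K^2}\le\frac5{4S}.
\]
On the domain, $\delta/\omega^2=\tau/(Kc^2)\le24/S$, so
\begin{equation}\label{eq:F}
F\ge\omega+(1-24/S)/\omega .
\end{equation}
For large $S$ this exceeds $2\ge F(1,\delta)$ unless $\omega\in(\frac12,2)$, and $F_{\omega\omega}>0$ on $[\frac12,2]$. Thus for each $t$ there is a unique minimizing $\omega$, and it is nondegenerate. The minimum value is $G(\delta(t))$ for a fixed smooth function $G$ with $G(0)=2$.

It remains to minimize $Y(t)=W(t)G(\delta(t))^2$. On $[0,0.9]$, the $C^2$ norms of $W/n$ and $\delta$ are $O(1)$ and $O(1/S)$ respectively, uniformly in $n$. So $Y''/n\ge64-O(1/S)>0$ there. Since $\delta(0)=\delta'(0)=0$, we have $Y(0)\le48n$ and $Y'(0)<0$. On $[0.9,1)$ we have $W\ge21n$, so $Y>48n$ for large $S$. Hence $Y$ has a unique minimizer, which is interior and nondegenerate. The same follows for $Q$, and $c_*^2=\omega_*^2K/b\ge1/20$.

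Finally, on $\{Q\le\bar Q\}$, Equation~\ref{eq:F} confines $\omega$ to a compact subset of $(0,\infty)$. The bound $Q\ge\sqrt Y$ confines $t$ to a compact subset of $(0,1)$, because $\sqrt{Y(0)}>\bar Q$ and $Y\to\infty$ as $t\to1$. Since $\min Q<\bar Q$, a minimizing sequence eventually lies in this compact set, and so converges to $(c_*,z_*)$.
\end{proof}

Let $2\Lambda=\min Q$, so that $\Lambda>0$ and $\Lambda^2\le12n$. Define
\[
\Phi_s=r_s-2\Lambda c\,\ell(z),\qquad E(\theta)=\sum_i\Phi_s(u_i).
\]
On interpolants $R=E+2\Lambda(y_0-y_{-1})$, so we may minimize $E$ in place of $R$.

Call $s$ \emph{admissible} if $\sum_j1/s_j=n/S$ and $|s_j/S-1|<\rho$ for all $j$, where $\rho\le\frac12$ is chosen below. Call a unit \emph{small} if $c^2\le1/96$, and \emph{large} otherwise. Since $s_j\ge48$, large units have $r_s\ge\frac12$, and small units have $r_s\ge a+48nc^2$. As $\ell^2\le a$, a small unit satisfies $2\Lambda|c\ell|\le a/2+24nc^2\le r_s/2$. It also satisfies $\|o\|\le|c|\sqrt{r_s}\le r_s/\sqrt{48}$. Therefore
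\begin{equation}\label{eq:small}
\Phi_s\ge r_s/2\ge\|o\|\qquad\text{for small units.}
\end{equation}

\subsection{Reduction to finitely many convex problems}

Negating a unit changes neither its cost nor its output. Describe a large unit with $c,z>0$ by a sign vector $p\in\{\pm1\}^n$ with $h_j=p_j|h_j|$, together with
\[
\xi=(\xi_{-1},\xi_0,\xi_1,\ldots,\xi_n)=(c\tanh z,\;c\tanh2z,\;c|h_1|,\ldots,c|h_n|).
\]
Its output is $D_p\xi$, where $D_p=\mathrm{diag}(1,1,p_1,\ldots,p_n)$. Since $\xi_0/\xi_{-1}=1+\sech2z$, the map $(c,z)\mapsto(\xi_{-1},\xi_0)$ is a diffeomorphism onto its image. For admissible $s$, Equation~\ref{eq:phi} shows that $\Phi_s$ equals
\begin{equation}\label{eq:psi}
\psi_s(\xi)=\Psi(c,z)+\sum_{j=1}^n\chi_j(c,\xi_j),\quad\text{where}\quad \Psi=c\,\ell\,(Q-2\Lambda),\quad \chi_j=\frac{s_j}{c^2}\Big(\xi_j^2-c^2+\frac1{2s_j}\Big)^2 .
\end{equation}
Admissibility is what makes $\Psi$ independent of $s$. Equations~\ref{eq:small} and~\ref{eq:psi}, together with the trivial case $c\ell\le0$, show that $\Phi_s\ge0$ for every unit.

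At $s^0=(S,\ldots,S)$, Lemma~\ref{lem:Q} shows that $\psi_{s^0}$ has a unique zero $\xi^*$, with positive definite Hessian. Its coordinates for $j\ge1$ are $\xi_j^*=c_*h_*$, where $h_*=\sqrt{1-1/(2Sc_*^2)}$. Set $\beta_*=\operatorname{artanh}(h_*)/\sqrt S$.

Fix a rectangle around $(c_*,z_*)$ and a number $\nu\in(0,\frac12]$ such that, on the rectangle,
\begin{equation}\label{eq:zconvex}
\Psi(c,z)-c(\mu_{-1}\tanh z+\mu_0\tanh2z)\ \text{ is strictly convex in $z$ whenever }|\mu_{-1}|,|\mu_0|\le\nu .
\end{equation}
Next choose a closed box $B=U\times I^n$ centered at $\xi^*$, with $U\subset\R^2$. Taking first $I$, then $U$, then $\rho$ small enough, we ensure the following for all admissible $s$ and all $\xi\in B$.
\begin{itemize}
\item[(B1)] For every $p$, the pair $(\xi,p)$ describes a large unit within $\eps$ of $(c_*,(z_*,\beta_*p))$, whose $(c,z)$ lies in the rectangle. Also $|\xi_{-1}-\xi_{-1}^*|\le\xi^*_{-1}/(4M)$.
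\item[(B2)] The Hessian of $\psi_s$ at $\xi$ is positive definite, and $\|\nabla\psi_s(\xi)\|\le\nu$.
\item[(B3)] Each $\sqrt{c^2-1/(2s_j)}$ lies in the interior of $I$.
\end{itemize}

\begin{lemma}\label{lem:reduce}
After decreasing $\rho$, there is $\Delta>0$ with the following property. Let $s$ be admissible, let $|y_{-1}-M\xi_{-1}^*|<\Delta$, and let $\theta$ be an interpolant of any width with $E(\theta)\le\Delta$. Then $\theta$ has exactly $M$ large units, and up to negation each has $\xi\in B$. If $\theta$ has a nonzero small unit, then some interpolant consisting of $M$ units with $\xi\in B$ has strictly smaller $E$.
\end{lemma}

\begin{proof}
Let $B'$ be the box $B$ shrunk by half about $\xi^*$. Suppose a sequence of large units has $\Phi_{s^0}/r_{s^0}\to0$. Then eventually $c,z>0$ up to negation, and $r_{s^0}/(c\ell)\to2\Lambda$. As $r_{s^0}/(c\ell)\ge Q$, Lemma~\ref{lem:Q} gives $(c,z)\to(c_*,z_*)$. Equation~\ref{eq:psi} then gives $\xi\to\xi^*$.

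Hence there is $\kappa>0$ such that $\Phi_{s^0}\ge2\kappa r_{s^0}$ for every large unit that is not, up to negation, in $B'$. Take $\rho\le\kappa$. Since $|r_s-r_{s^0}|\le\rho r_{s^0}$, these units have $\Phi_s\ge\kappa/2$. Choose $\Delta$ smaller than $\kappa/2$, than $\xi^*_{-1}/8$, and than the distance from $B'$ to the complement of $B$.

All large units of $\theta$ now lie in $B'$. Let $E_0\le\Delta$ be the contribution of the small units to $E$. By Equation~\ref{eq:small}, their total output has norm at most $E_0$. The coordinates $\xi_{-1}$ of the large units therefore sum to within $\xi_{-1}^*/4$ of $M\xi^*_{-1}$. By (B1), more than $M$ large units would give at least $(M+\frac12)\xi^*_{-1}$, and fewer would give at most $(M-\frac34)\xi^*_{-1}$. So there are exactly $M$.

If some small unit is nonzero, then $E_0>0$. Delete all the small units and add their total output to that of one large unit. This unit stays in $B$, and by (B2) its contribution to $E$ rises by at most $E_0/2$.
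\end{proof}

For $P'\in\{\pm1\}^{M\times n}$ and $0\le j\le n$, let $V_j(P')$ be the minimum of $\sum_{i=1}^M\psi_s(\xi^i)$ over $\xi^1,\ldots,\xi^M\in B$ subject to
\[
\sum_i\xi^i_{-1}=y_{-1},\qquad\sum_i\xi^i_0=y_0,\qquad\sum_iP'_{il}\,\xi^i_l=y_l\quad(1\le l\le j).
\]
We set $V_j(P')=\infty$ if this is infeasible. Otherwise the minimizer is unique, by (B2). Write $P'\sim_jP$ if the first $j$ columns of the two matrices agree after permuting rows, in which case $V_j(P')=V_j(P)$. We need two observations.

\emph{Unconstrained coordinates.} By (B3), the minimizer has $\xi^i_l=\sqrt{c_i^2-1/(2s_l)}$ for $l>j$, and the corresponding terms $\chi_l$ vanish. So $V_j$ and the other coordinates of its minimizer are unchanged when we vary $s_{j+1},\ldots,s_n$ admissibly.

\emph{Continuity.} Fix $s$. By compactness, every $V_j(P')$ is lower semicontinuous in $y$. If the minimizer for $P$ is interior to $B^M$, a small change in $y$ can be absorbed by $\xi^1$, so $V_j(P)$ is continuous at $y$. Its minimizer is then also continuous at $y$, by compactness and uniqueness.

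\subsection{Imposing the labels one at a time}

Consider the following conditions on $s$ and $y_{-1},\ldots,y_j$.
\begin{itemize}
\item[(G1)] $V_j(P)<\Delta$, and its minimizer is interior to $B^M$.
\item[(G2)] $V_j(P')>V_j(P)$ unless $P'\sim_jP$.
\item[(G3)] At that minimizer, $c_i\ne c_{i'}$ whenever the rows $P_i,P_{i'}$ differ in their first $j$ entries.
\end{itemize}
Rows that agree in their first $j$ entries automatically have $c_i=c_{i'}$, by uniqueness. By the continuity observation, (G1), (G2) and any inequality $c_i\neq c_{i'}$ survive small changes in $y$.

\begin{lemma}\label{lem:induct}
There are an admissible $s$ and labels $y$, with $y_{-1}=M\xi^*_{-1}$, for which (G1) and (G2) hold with $j=n$.
\end{lemma}

\begin{proof}
For $j=0$, all three conditions hold with $s=s^0$, $y_{-1}=M\xi^*_{-1}$ and $y_0=M\xi_0^*$. Suppose they hold for some $j\le n-2$, and let $c_i$ be the output weights of the minimizer. We establish them for $j+1$ in three steps.

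\emph{Step 1: choose the input.} For distinct positive values of $c$, the functions $t\mapsto\sqrt{c^2-t}$ are linearly independent on any interval below all the $c^2$. Indeed, a nontrivial relation would continue analytically up to the smallest $c^2$ occurring in it, where exactly one of its terms has unbounded derivative. By analyticity, each nontrivial rational relation holds for only countably many $t$. So we can change $s_{j+1}$ arbitrarily little to make the distinct values among
\[
\gamma_i=\sqrt{c_i^2-1/(2s_{j+1})}
\]
linearly independent over $\mathbb Q$. We adjust $s_n$ to keep $s$ admissible. Neither change affects the $c_i$ or the conditions at level $j$.

\emph{Step 2: force the signs.} Set $y_{j+1}=\sum_iP_{i,j+1}\gamma_i$. The minimizer of $V_j(P)$ satisfies the new constraint. So it also minimizes $V_{j+1}(P)$, the two values are equal, and (G1) holds.

Suppose $V_{j+1}(P')\le V_{j+1}(P)$. Then $V_j(P')\le V_j(P)$, so after permuting rows we may assume that $P'$ and $P$ have the same first $j$ columns. The minimizer of $V_{j+1}(P')$ is then optimal for $V_j(P)$, and must be the unique minimizer of that problem. Hence
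\begin{equation}\label{eq:relation}
\sum_i(P'_{i,j+1}-P_{i,j+1})\,\gamma_i=0 .
\end{equation}
Group the rows by their first $j$ entries. By (G3), the groups correspond exactly to the distinct values of $\gamma_i$. By rational independence, $P'$ and $P$ have the same number of plus signs in column $j+1$ within each group. Thus $P'\sim_{j+1}P$, which is (G2).

\emph{Step 3: separate the output weights.} Change $y_{j+1}$ by a small nonzero amount, preserving (G1), (G2) and the existing inequalities $c_i\ne c_{i'}$. The new minimizer is interior, so there is a multiplier $\mu\in\R^k$, with $\mu_l=0$ for $l>j+1$, such that $\nabla\psi_s(\xi^i)=D_{P_i}\mu$ for all $i$. By (B2), $\|\mu\|\le\nu$. If $\mu_{j+1}$ were zero, convexity would make this point the minimizer of $V_j(P)$, which produces the old label. So $\mu_{j+1}\ne0$.

Suppose rows $i,i'$ agree in their first $j$ entries, differ in entry $j+1$, and have $c_i=c_{i'}=c$. In the coordinates $(c,z,\xi_1,\ldots,\xi_n)$, unit $i$ is a critical point of
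\[
\Psi(c,z)-c(\mu_{-1}\tanh z+\mu_0\tanh2z)+\sum_{l=1}^n\big[\chi_l(c,\xi_l)-P_{il}\,\mu_l\,\xi_l\big],
\]
and likewise for $i'$. By Equation~\ref{eq:zconvex}, the two units have the same $z$. Each $\chi_l$ is strictly convex in $\xi_l\in I$ by (B2), so they have the same $\xi_l$ for $l\ne j+1$. Comparing derivatives in $c$ now shows that they have the same value of
\[
\partial_c\chi_{j+1}=2s_{j+1}c-\frac{2s_{j+1}}{c^3}\Big(\xi_{j+1}^2+\frac1{2s_{j+1}}\Big)^2 .
\]
This is strictly decreasing in $\xi_{j+1}>0$, so they also have the same $\xi_{j+1}$. Comparing derivatives in $\xi_{j+1}$ gives $\mu_{j+1}=-\mu_{j+1}$, a contradiction. This proves (G3).

The induction reaches $j=n-1$. For the last column, leave $s_n$ as it is and perform only Step 2. Equation~\ref{eq:relation} reads $\sum_i(P'_{in}-1)\gamma_i=0$ with all $\gamma_i>0$. It forces every $P'_{in}=1$, with no need for rational independence.
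\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:bool}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $s$ from Lemma~\ref{lem:induct}. The input norms lie in $[1,\sqrt{2S}]$. On a nonempty open set of labels, (G1) and (G2) hold with $j=n$, and $|y_{-1}-M\xi^*_{-1}|<\Delta$. For such labels let $\theta^*$ be the minimizer of $V_n(P)$, padded with zero units to width $m$. By (B1), its units are where the theorem claims.

Let $\theta$ be any interpolant with $E(\theta)\le E(\theta^*)=V_n(P)$. By (G2), no sign matrix has a value below $V_n(P)$. Lemma~\ref{lem:reduce} therefore shows that, up to negation, $\theta$ consists of $M$ units in $B$ together with zero units. By (G2) again, its sign matrix is $P$ up to row order. Uniqueness of the minimizer of $V_n(P)$ gives $\theta=\theta^*$ up to symmetry.

For nondegeneracy, let $\mu$ be the multiplier of $V_n(P)$, so that $\|\mu\|\le\frac12$. The function $\Phi_s-\mu\cdot o$ has the form $L_\lambda$. By (B2), each large unit of $\theta^*$ is a critical point of it with positive definite Hessian. The same holds for the zero unit: by Equation~\ref{eq:small} the function is at least $r_s/4$ near zero, both vanish at zero, and $r_s$ has positive definite Hessian there.

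For item 1, convexity of $U$ gives $(y_{-1},y_0)/M\in U$. Let $(c,z)$ be the corresponding parameters. By (B1), $|y_j|/M\le\max I<c$ for $j\ge1$. The unit with output weight $Mc$, the same $z$, and activations $h_j=y_j/(Mc)$ fits the data. The logistic statement follows from Section~\ref{sec:logistic}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bool}]
Let $N=k-3$, and let $P$ have the rows $(p',1)$ for $p'\in T$. Fix $A>0$ with $\tanh A>1-2^{-N-2}$, and set
\[
x_p=A\,\big(-(N-1)/z_*,\ p/\beta_*,\ 0\big).
\]
The inner product of $(z_*,\beta_*p',\beta_*)$ with $x_p$ is $A(p'\cdot p-N+1)$. This equals $A$ if $p'=p$, and is at most $-A$ otherwise. For small $\eps$, the quantity $f(x_p)/c_*+|T|$ is therefore within $\frac12$ of $2$ when $p\in T$, and within $\frac12$ of $0$ when $p\notin T$. Take $t=c_*(1-|T|)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{ap:fixed}

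We replace the sign symmetry on each axis by a rotational symmetry on each of $D$ planes. We then choose among the tied networks using inputs very close to the origin, which constrain the network while contributing almost nothing to $R$.

\paragraph{The base inputs.}
Identify $\R^{2D+1}$ with $\R\times\C^D$, and write $w=(z,\zeta_1,\ldots,\zeta_D)$. The base inputs are $e_0$, $2e_0$ and, in each plane, the $q$ vectors $\sqrt S\,e^{\mathrm i\pi j/q}$ for $0\le j<q$. We use Lemma~\ref{lem:Q} with $n=qD$. The cost of a unit on the base inputs is
\[
r=a(z)+c^2b(z)+\sum_{l=1}^DH(c,\zeta_l),\qquad H(c,\zeta)=\sum_{j=0}^{q-1}\varphi\Big(Sc^2,\tanh\big(\sqrt S\,\mathrm{Re}(\zeta e^{-\mathrm i\pi j/q})\big)\Big).
\]
The function $H$ is invariant under $\zeta\mapsto e^{\mathrm i\pi/q}\zeta$.

Let $v=Sc^2\ge1$. Choose $\zeta$ in a direction for which the two smallest absolute activations are equal and nonzero, and scale it so that both minimize $\varphi(v,\cdot)$. The other terms of $H$ are then at most $\varphi(v,1)=1$, so $\inf_\zeta H\le q-\frac1{2v}$. As $|\zeta|\to\infty$, all but at most one of the activations saturate. Hence $\liminf H\ge q-\frac1{4v}$, locally uniformly in $c$. Also $H(c,0)=qv\ge q$. So $H(c,\cdot)$ attains its minimum, and only at nonzero points.

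In this appendix let $2\Lambda$ be the infimum of $r/(c\ell)$ over units with $(c,z)\in\Omega$, and let $\Phi=r-2\Lambda c\ell$. Equation~\ref{eq:phi} gives $r/(c\ell)\ge Q$, and $\min_\zeta H<q$ gives $2\Lambda<\bar Q$. Along a minimizing sequence, $(c,z)$ thus eventually stays in the compact set of Lemma~\ref{lem:Q}. Each $H(c,\zeta_l)-\min_\zeta H(c,\zeta)$ tends to zero, so the $\zeta_l$ stay bounded. Therefore every minimizing sequence has a convergent subsequence, $\Lambda>0$, and $\Lambda^2\le12n$.

Equation~\ref{eq:small} holds as before, so $\Phi\ge0$. Let $Z$ be the nonempty set of units with $\Phi=0$ and $c,z>0$. Large units have $r\ge\frac12$, and the base inputs span the space. We conclude:
\begin{itemize}
\item[(Z1)] A sequence of large units with $\Phi\to0$ has, up to negation, a subsequence converging to a point of $Z$.
\item[(Z2)] Small units with $\Phi\le\frac18$ have $r\le\frac14$, and hence $\|u\|^2=O(r)=O(\Phi)$.
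\end{itemize}
In particular, $\{\Phi\le\Delta\}$ is compact for some $\Delta>0$.

\paragraph{The target network.}
Fix $(c^\circ,z^\circ,\zeta^\circ)\in Z$. Every $\zeta^\circ_l$ minimizes $H(c^\circ,\cdot)$, and so is nonzero. Rotating the planes independently by multiples of $\pi/q$ gives $M=(2q)^D$ distinct units of $Z$. Let $\theta^\circ$ be the network formed by these units, and let $R^\circ$ be its regularizer on the base inputs.

Let $Z^\circ$ be the set of units in $Z$ with $z=z^\circ$ and $|\zeta_l|=|\zeta_l^\circ|$ for all $l$. We claim that $Z^\circ$ is finite. The equation $\partial_z\Phi=a'+c^2b'-2\Lambda c\ell'=0$ leaves at most two values of $c$, because $b'(z^\circ)\ne0$. For each of them, the argument of $\zeta_l$ minimizes the periodic analytic function $\alpha\mapsto H(c,|\zeta_l^\circ|e^{\mathrm i\alpha})$. It suffices to see that this function is not constant. Its $j$th term is a nonconstant polynomial in $\tanh(\sqrt S|\zeta^\circ_l|\cos(\alpha-\pi j/q))$. That term has complex poles, all with $\mathrm{Re}\,\alpha\equiv\pi j/q+\pi/2\pmod\pi$, so the poles of different terms cannot cancel.

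Every odd Taylor coefficient of tanh is nonzero. So two networks have the same Taylor polynomial of degree $N$ at the origin if and only if they have the same value of $\sum_ic_ig(w_i)$ for every odd polynomial $g$ of degree at most $N$. The same holds on any coordinate subspace. Let $N=2qD+1$, and let $X_l$ be the three-dimensional span of $e_0$ and the $l$th plane.

\begin{lemma}\label{lem:moments}
Let all units of $\theta'$ lie in $Z$. If $f_{\theta'}$ and $f_{\theta^\circ}$ have the same Taylor polynomial of degree $5$ on every $X_l$, then all units of $\theta'$ lie in $Z^\circ$. If they also have the same Taylor polynomial of degree $N$ on $\R^{2D+1}$, then all $M$ weight vectors of $\theta^\circ$ occur in $\theta'$.
\end{lemma}

\begin{proof}
For the first claim, use
\[
g=z\big[(z^2-(z^{\circ})^2)^2+(|\zeta_l|^2-|\zeta_l^\circ|^2)^2\big].
\]
This polynomial is odd, nonnegative on $Z$, and zero on the weights of $\theta^\circ$. As all $c_i>0$, it vanishes on every weight of $\theta'$.

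On $Z^\circ$, a polynomial of degree at most $N-1$ agrees with an odd polynomial of degree at most $N$, obtained by multiplying its even part by $z/z^\circ$. So for the second claim we may use any polynomial of degree at most $2qD$. The polynomial $1-\mathrm{Re}\,(\zeta_l/\zeta_l^\circ)^{2q}$ is nonnegative on $Z^\circ$, and vanishes exactly when $\zeta_l$ is one of the $2q$ rotations of $\zeta^\circ_l$. Hence every weight vector of $\theta'$ occurs in $\theta^\circ$. On this finite set, the indicator of any one point is a product of $D$ complex Lagrange polynomials of degree $2q-1$. Using these indicators shows that every point occurs in $\theta'$.
\end{proof}

\paragraph{The inputs near the origin.}
Only finitely many networks consist of at most $2R^\circ+1$ units from $Z^\circ$. Choose a direction $\hat x$ such that, whenever one of them differs from $\theta^\circ$ in its Taylor polynomial of degree $N$, the two polynomials differ at $\hat x$. In each $X_l$ choose a set $A_l$ of $\binom83=56$ points on which no nonzero polynomial of degree at most $5$ vanishes. Add the inputs
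\[
\eps A_1,\ldots,\eps A_D\qquad\text{and}\qquad\eps\hat x,\,2\eps\hat x,\ldots,(N+1)\eps\hat x,
\]
and label all inputs by $f_{\theta^\circ}$. There are $2+qD+56D+(2qD+2)=k$ points in total.

The new inputs add $O(\eps^2)$ to $R(\theta^\circ)$, and a nonnegative amount to the regularizer of any other network. Also, $\sum_ic_i\ell(z_i)$ is the same for all interpolants. So any interpolant $\theta$ with $R(\theta)\le R(\theta^\circ)$ satisfies
\begin{equation}\label{eq:excess}
\sum_i\Phi(u_i)=O(\eps^2),
\end{equation}
with a constant that does not depend on the width. For small $\eps$ and any width $m\ge M$, these interpolants form a nonempty compact set. Hence flattest interpolants exist.

Suppose that, along some sequence $\eps\to0$, there are interpolants $\theta_\eps$ of arbitrary widths with $R(\theta_\eps)\le R(\theta^\circ)$ and fewer than $M$ classes. They eventually have at most $2R^\circ+1$ large units. By Equation~\ref{eq:excess} and (Z1), along a subsequence these converge, up to negation, to a network $\theta'$ with units in $Z$. By (Z2), the small units satisfy $\sum\|u_i\|^2\to0$. So $f_{\theta_\eps}\to f_{\theta'}$ near the origin, together with all derivatives.

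The difference $f_{\theta_\eps}-f_{\theta^\circ}$ vanishes on $\eps A_l$, so its Taylor polynomial of degree $5$ is $O(\eps^6)$ at those points. By the choice of $A_l$, the coefficients of degree $j\le 5$ of this polynomial on $X_l$ are $O(\eps^{6-j})$. In the limit, $f_{\theta'}$ and $f_{\theta^\circ}$ agree to degree $5$ on each $X_l$. The same argument shows that they agree to degree $N$ on the line through $\hat x$.

By Lemma~\ref{lem:moments}, the units of $\theta'$ lie in $Z^\circ$. By the choice of $\hat x$, the full Taylor polynomials of degree $N$ then agree. So $\theta'$ contains $M$ distinct weight vectors with $z>0$, and $\theta_\eps$ eventually has at least $M$ classes. This contradiction proves Theorem~\ref{thm:fixed} for every sufficiently small $\eps$.\qed

\section{Independent Inputs and Upper Bounds (Proofs of Theorems~\ref{thm:indep} and~\ref{thm:upper})}\label{ap:indep}

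Let $s_j=\|x_j\|^2$ and $h_j=\sigma(w\cdot x_j)$. We have $\sigma'=g(\sigma)$, where $g(h)=1-h^2$ for tanh and $g(h)=h(1-h)$ for the logistic function. Thus
\[
L_\lambda=\sum_{j=1}^k\big[h_j^2+s_jc^2g(h_j)^2-2\lambda_jch_j\big].
\]
For independent inputs, $(c,h)$ is a system of coordinates for a unit. The critical points of $L_\lambda$ are then the solutions of
\[
E_j:=h_j+s_jc^2g(h_j)g'(h_j)-\lambda_jc=0\quad(1\le j\le k),\qquad E_0:=\sum_j\big[s_jc\,g(h_j)^2-\lambda_jh_j\big]=0 .
\]

\subsection{Counting non-repellent classes}

\begin{proof}[Proof of Theorem~\ref{thm:indep}, part 1]
If $c=0$ then $h=0$, which accounts for at most one class. If $\lambda=0$, then $E_0=0$ forces $c=0$. So assume $\lambda_1\ne0$. We show that there are at most $4\cdot3^k$ complex solutions with $c\ne0$.

Each $E_j$ is a cubic in $h_j$ with leading coefficient $2s_jc^2$. Hence $\C[c,c^{-1}][h]/(E_1,\ldots,E_k)$ is a free module of rank $3^k$ over $\C[c,c^{-1}]$. Let $\mathcal N(c)$ be the determinant of multiplication by $E_0$ on this module. It is a Laurent polynomial, equal to the product of the values of $E_0$ over all $3^k$ ways of choosing one root of each cubic.

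As $c\to\infty$ all roots stay bounded, so each factor is $O(c)$. As $c\to0$, the $j$th cubic has one \emph{small} root $h_j=\lambda_jc+O(c^2)$, which is analytic at zero. Its other two roots satisfy $h_j^2\sim-1/(2s_jc^2)$. The $j$th term of $E_0$ is $O(c)$ at the small root, and is $(1+o(1))/(4s_jc^3)$ at either of the others. So the exponents of $\mathcal N$ lie between $-3\cdot3^k$ and $3^k$.

We next check that $\mathcal N\not\equiv0$. The coefficients $1/(4s_j)$ are positive and cannot cancel. So the only factor that could vanish identically near zero is the one using all the small roots. If it did, all its analytic continuations would vanish too. Every continuation of the small root $h_1$ around a loop would then return to the small root, making $h_1$ a rational function of $c$. This function has no pole at zero or infinity. It has none elsewhere, since the leading coefficient of $E_1$ is nonzero there. It would therefore be constant, contradicting $\lambda_1\ne0$.

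Thus $\mathcal N$ has at most $4\cdot3^k$ nonzero roots, counted with multiplicity. Suppose there are $t$ distinct solutions with $c=c_0\ne0$. Evaluation at these gives $t$ independent linear functionals that annihilate the image of multiplication by $E_0$ at $c_0$. That map has corank at least $t$, so $\mathcal N$ vanishes to order at least $t$ at $c_0$.
\end{proof}

\subsection{Local minimizers with many classes}

\begin{proof}[Proof of Theorem~\ref{thm:indep}, part 2]
It suffices to find $s$ and $\lambda$ for which $L_\lambda$ has $2^{k-2}$ critical points with $c>0$ and positive definite Hessian. The network formed by them is a nondegenerate local minimizer for the labels it generates. Its constraint Jacobian has rank $k$, because some $c$ is nonzero. The Lagrange system is therefore nonsingular, and by the implicit function theorem the minimizer persists under small changes to the inputs and labels.

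For tanh, take $s_1=\frac52$, $s_2=\frac{17}{40}$, $\lambda_1=\frac12\sqrt{0.9}$ and $\lambda_2=0$. The sum of the first two terms of $L_\lambda$ is critical at $(c,h_1,h_2)=(1,\sqrt{0.9},0)$. For the logistic function, take $s_1=\frac{25}4$ and $\lambda_1=\frac45$. The first term is critical at $(c,h_1)=(1,\frac15)$. The respective Hessians are
\[
\begin{pmatrix}0.9&-3\sqrt{0.9}&0\\-3\sqrt{0.9}&19&0\\0&0&0.3\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0.32&0.8\\0.8&2.5\end{pmatrix},
\]
and both are positive definite.

For each remaining $j$ take $s_j=1/\eps$ and $\lambda_j=0$, and for now let $h_j$ range over $\R$. The $j$th term is $\eps^{-1}[\eps h_j^2+c^2g(h_j)^2]$. For $c$ near $1$ and small $\eps$, it has a nondegenerate local minimum in $h_j$ near each of the two roots of $g$. The value at each is a constant plus a function of $c$ that is $O(\eps)$ in $C^2$. So for small $\eps$, every choice among these minima yields a critical point of $L_\lambda$ with positive definite Hessian.

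For tanh the minima are $h_j=\pm\sqrt{1-\eps/(2c^2)}$, which lie in $(-1,1)$. For the logistic function they are $0$ and $1-\eps/c^2+O(\eps^2)$. In that case we finally raise these $\lambda_j$ slightly above zero. All the critical points persist, and the equation
\[
h_j\big(1+s_jc^2(1-h_j)(1-2h_j)\big)=\lambda_jc
\]
shows that the zero activations become positive.
\end{proof}

\subsection{Flattest tanh interpolants of independent inputs}

\begin{proof}[Proof of Theorem~\ref{thm:indep}, part 3]
We may assume $m\ge k$. We may also assume $y\ne0$, since otherwise the zero network is the only minimizer. Write $y=\sum_{i=1}^k\gamma_ip_i$ for linearly independent $p_i\in\{\pm1\}^k$. The units $(c,h)=(\gamma_i/t,\,tp_i)$ interpolate for $0<t<1$, and their total cost tends to $k^2$ as $t\to1$. So a flattest interpolant has $R\le k^2$.

Its constraint Jacobian has rank $k$. Hence it is stationary, and the Hessian of $\sum_iL_\lambda(u_i)$ is positive semidefinite on a subspace of codimension $k$. This Hessian is block diagonal, so at most $k$ units have a block with a negative eigenvalue.

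Let $(c,h)$ be any other nonzero unit. The equations $E_0=\cdots=E_k=0$ show that $c\ne0$ and $h\neq0$. The second derivative of $t\mapsto L_\lambda(\sqrt t\,c,\sqrt t\,h)$ at $t=1$ is
\[
c^2\sum_js_j(6h_j^4-4h_j^2),
\]
and it must be nonnegative. So some $h_j^2\ge\frac23$, and the unit costs at least $\frac23$. There are at most $\frac32k^2$ such units.
\end{proof}

\subsection{Dependent inputs}

We use Khovanskii's theorem~\cite{kh} (see also~\cite[Section 1.1]{zell}). A \emph{Pfaffian chain} of length $J$ and degree $\alpha$ on $\R^N$ is a sequence of analytic functions $F_1,\ldots,F_J$ such that each partial derivative of $F_l$ is a polynomial of degree at most $\alpha$ in the coordinates and $F_1,\ldots,F_l$. Consider $N$ equations on $\R^N$, each polynomial of degree at most $\beta$ in the coordinates and the chain. The theorem states that the number of solutions with nonsingular Jacobian is at most
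\[
2^{J(J-1)/2}\beta^N(N\beta+J\alpha+1)^J .
\]

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The Hessian of $\sum_iL_\lambda(u_i)$ is positive definite on a subspace of codimension at most $k$. So all but at most $k$ of its blocks are positive definite, and it suffices to count the critical points of $L_\lambda$ with nonsingular Hessian.

Let $A$ be a $(k-d)\times k$ matrix whose kernel is the space of preactivation vectors $z=(w\cdot x_j)_j$. Regard $L_\lambda$ as a function of $(c,z)\in\R^{k+1}$. The points to be counted correspond to the nonsingular solutions $(c,z,\mu)$ of
\[
\partial_cL_\lambda=0,\qquad\nabla_zL_\lambda=A^\top\mu,\qquad Az=0 .
\]
The first two sets of equations are polynomial of degree at most $7$ in $(c,h,\mu)$.

Take any finite set of nonsingular solutions, and choose $\eps>0$ smaller than every $e^{z_j}$ occurring in it. Substitute $z_j=\log T_j$, where $T_j=\eps+v_j^2$. Treat each $h_j$ as a further variable, with the equation $h_j(T_j^2+1)=T_j^2-1$ for tanh, or $h_j(T_j+1)=T_j$ for the logistic function. Each chosen solution gives a nonsingular solution of the new system with all $v_j>0$.

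The new system has $N\le3k+1$ variables and is defined on all of $\R^N$. Its equations have degree at most $7$ in the coordinates and the chain
\[
\prod_jT_j^{-1},\qquad\sum_jA_{lj}\log T_j\quad(1\le l\le k-d),
\]
which has length $J=k-d+1$ and degree at most $2k+1$. Khovanskii's bound is $2^{O(J^2+k+J\log k)}=2^{O(k+(k-d)^2)}$.
\end{proof}

\end{document}
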